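# A Second-Moment Proof of the Regret Bound for Forced Exploration in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Abbasi-Yadkori, Antos and Szepesvári (2009) that their forced-exploration algorithm has expected regret $O(d\sqrt T)$ in dimension $d$ over $T$ steps. The algorithm and the assumptions are unchanged, and the bound holds for every $T$ with explicit constants. The proof applies the Cauchy–Schwarz inequality to the normal equations and then computes two second moments. It needs no concentration inequality, no leave-one-out argument and no estimate of the inverse of a random matrix.

## 1 INTRODUCTION

A learner in a stochastic linear bandit picks one action $a$ per step from a set $\mathbb A\subset\mathbb R^d$ and observes a noisy value of $\theta_*^{\mathrm T}a$, where $\theta_*$ is unknown. Its regret is the mean payoff that it loses by not playing the best action throughout.

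Auer (2002) treated this problem with upper confidence bounds, and Dani et al. (2008) obtained regret $O(d\sqrt T\log^{3/2}T)$ by that method. Rusmevichientong and Tsitsiklis (2010) showed that, on strongly convex action sets, alternating between $d$ fixed actions and greedy play gives $O(d\sqrt T)$. More recently, curvature of the action set has been used to analyze Thompson sampling (Abeille et al., 2025) and LinUCB (Ben Yahmed et al., 2026).

Our subject is the FEL algorithm of Abbasi-Yadkori et al. (2009), which draws its exploratory actions at random. Their Theorem 2.1 gives a problem-dependent $O(d\sqrt T)$ bound when the loss of greedy play is at most quadratic near $\theta_*$. For the proof and the constants they refer to the thesis of Abbasi-Yadkori (2009). We have not seen the thesis, so we compare our argument with the shortest others known to us.

The difficulty is that random exploration puts the inverse of a random Gram matrix into the estimation error. This does not arise with the fixed design of Rusmevichientong and Tsitsiklis. The usual remedy is to show that the Gram matrix is close to its mean with high probability, as in Hsu et al. (2014), and to account separately for the exceptional event.

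The shortest earlier route that we know adapts the analysis of ridge regression by Mourtada and Rosasco (2022). Their operator convexity step can be dropped for the present purpose. One still has to condition on the whole design and compute a bias and a variance. The expected random inverse that results is then bounded using an additional sample, the Sherman–Morrison identity and exchangeability.

In this paper we show that the random inverse need not be estimated at all. The loss of a single step is bounded, so for the estimation error $e$ it is enough to control $\|e\|^2/(1+\|e\|^2)$. The normal equations can be written as $e=u+We$, where $u$ and $W$ are sums of orthogonal terms. The Cauchy–Schwarz inequality bounds the ratio by $\|u\|^2+\|W\|_F^2$ on every outcome, however badly conditioned the sample is. What remains is a variance calculation of the kind used for a fixed design. This says less about the estimator than the mean squared error bound of Mourtada and Rosasco, but it gives the full regret theorem.

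The ingredients have precedents. Measuring an error relative to the perturbed solution, so that the perturbation need not be small, is a classical device in numerical linear algebra (see Ipsen, 2009). Deterministic error bounds in terms of the noise in the coefficients of a linear system appear in Pires and Szepesvári (2012) and, for least squares, in Kuchibhotla et al. (2019). The passage from estimation error to regret follows the outline of Abbasi-Yadkori et al. (2009). Our contribution is to match the normalized error to the bounded loss, which removes the random-matrix step.

Section 2 contains the whole proof. It also evaluates the bound on the unit ball and shows that the constant must depend on the exploration distribution. Section 3 lists some extensions that need no further work.

## 2 THE PROBLEM AND THE ALGORITHM

At step $t=1,2,\dots$ the learner plays $A_t\in\mathbb A$ and receives $Y_t=\theta_*^{\mathrm T}A_t+Z_t$. Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ actions and payoffs. The algorithm requires a maximizer $a(\theta)$ of $\theta^{\mathrm T}a$ over $\mathbb A$, and ties may be broken by any measurable rule. With $a_*=a(\theta_*)$, the regret is

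$$L(T)=\sum_{t=1}^T\theta_*^{\mathrm T}(a_*-A_t).$$

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbb I$ for the identity matrix.

Table 1 describes FEL with the schedule $f_t^*=d\sqrt t$ and an exploration distribution $P$ on $\mathbb A$. The set $S_t$ consists of the exploration steps up to time $t$, and $f_t=|S_t|$. The decision to explore does not involve the data, so $S_t$ is not random.

> Start with $S_0=\emptyset$ and $\theta_0=0$. At each step $t=1,2,\dots$:
>
> 1. If $f_{t-1}<d\sqrt t$, *explore*: play $A_t\sim P$, drawn independently of $\mathcal F_{t-1}$, and set $S_t=S_{t-1}\cup\{t\}$.
> 2. Otherwise, *exploit*: play $A_t=a(\theta_{t-1})$ and set $S_t=S_{t-1}$.
> 3. Observe $Y_t$ and let $\theta_t$ solve
>
> $$\Big(2\mathbb I+\sum_{s\in S_t}A_sA_s^{\mathrm T}\Big)\theta_t=\sum_{s\in S_t}Y_sA_s. \tag{1}$$

Table 1: The FEL algorithm. The original pseudocode starts its Gram matrix at $\mathbb I$ and adds $\mathbb I$ again before inverting, which accounts for the term $2\mathbb I$.

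### 2.1 UPPER BOUND

We first state the assumptions, numbered as in Abbasi-Yadkori et al. (2009), and the theorem. We then bound the estimation error and convert that bound into one on the regret.

**Assumption A1** The noise satisfies $\mathbb E[Z_t\mid\mathcal F_{t-1},A_t]=0$ and $|Z_t|\le1$ almost surely.

**Assumption A2** Every $a\in\mathbb A$ has $|\theta_*^{\mathrm T}a|\le1$.

Thus no step contributes more than $2$ to the regret. The loss of playing greedily with respect to $\theta$ is $\ell(\theta)=\theta_*^{\mathrm T}(a_*-a(\theta))$.

**Assumption A3** There are $c,c'>0$ with $\ell(\theta)\le c\|\theta-\theta_*\|^2+c'\|\theta-\theta_*\|^3$ for all $\theta$.

**Assumption A4** The matrix $C=\mathbb E[AA^{\mathrm T}]$, where $A\sim P$, is invertible.

**Assumption A5** There is a $B>0$ that bounds the norm of every action.

**Theorem 2.1** *Under Assumptions A1–A5, put*

$$K=2\max(2,\,c+c'),\qquad V=(1+B^2)\operatorname{tr}(C^{-1})+\tfrac12\,\theta_*^{\mathrm T}C^{-1}\theta_* .$$

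*For every $T\ge1$, FEL with $f_t^*=d\sqrt t$ has*

$$\mathbb E[L(T)]\le 2+2\Big(1+\frac{KV}{d^2}\Big)\,d\sqrt T. \tag{2}$$

*In particular, $\mathbb E[L(T)]=O(d\sqrt T)$.*

The estimation error is handled by the following lemma.

**Lemma 2.2** *If $n=f_t\ge1$, then $e=\theta_t-\theta_*$ satisfies*

$$\mathbb E\left[\frac{\|e\|^2}{1+\|e\|^2}\right]\le\frac Vn .$$

**Proof.** All sums run over the $n$ indices $s\in S_t$. Substituting $Y_s=A_s^{\mathrm T}\theta_*+Z_s$ in (1) gives

$$\Big(2\mathbb I+\sum A_sA_s^{\mathrm T}\Big)e=\sum Z_sA_s-2\theta_* .$$

Add $\sum(C-A_sA_s^{\mathrm T})e$ to both sides and multiply by the non-random matrix $G=(2\mathbb I+nC)^{-1}$. The result is

$$e=u+We,\qquad u=\sum Z_sGA_s-2G\theta_*,\qquad W=\sum G(C-A_sA_s^{\mathrm T}).$$

By the Cauchy–Schwarz inequality,

$$\|e\|^2\le\big(\|u\|+\|W\|_F\|e\|\big)^2\le\big(\|u\|^2+\|W\|_F^2\big)\big(1+\|e\|^2\big). \tag{3}$$

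In both $u$ and $W$, the summand with index $s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-1}$. All cross terms therefore vanish in expectation. We also have $\mathbb E\|GA_s\|^2=\operatorname{tr}(G^2C)$, and a variance is at most the corresponding second moment. Hence

$$\begin{aligned}
\mathbb E\|u\|^2&\le n\operatorname{tr}(G^2C)+4\,\theta_*^{\mathrm T}G^2\theta_*,\\
\mathbb E\|W\|_F^2&\le\sum\mathbb E\big[\|GA_s\|^2\|A_s\|^2\big]\le B^2\,n\operatorname{tr}(G^2C).
\end{aligned}$$

On an eigenvector of $C$ with eigenvalue $\mu$, the matrix $G^2$ acts as $(2+n\mu)^{-2}$. This number is at most $(n\mu)^{-2}$ and at most $(8n\mu)^{-1}$, so

$$n\operatorname{tr}(G^2C)\le\frac{\operatorname{tr}(C^{-1})}{n},\qquad 4\,\theta_*^{\mathrm T}G^2\theta_*\le\frac{\theta_*^{\mathrm T}C^{-1}\theta_*}{2n}.$$

Divide (3) by $1+\|e\|^2$ and take expectations. ∎

**Proof of Theorem 2.1.** Let $x=\|\theta-\theta_*\|$. If $x\le1$, then $\ell(\theta)\le(c+c')x^2$ by A3. If $x>1$, then $\ell(\theta)\le2$ by A2. In both cases

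$$\ell(\theta)\le K\,\frac{x^2}{1+x^2}.$$

The algorithm exploits at step $t$ only when $f_{t-1}\ge d\sqrt t$. By Lemma 2.2, the expected regret of such a step is $\mathbb E[\ell(\theta_{t-1})]\le KV/(d\sqrt t)$.

If $s$ is the last exploration step up to time $T$, then $f_T=f_{s-1}+1<d\sqrt T+1$. Each exploration step costs at most $2$. Therefore

$$\mathbb E[L(T)]\le2(d\sqrt T+1)+\frac{KV}{d}\sum_{t=1}^T\frac1{\sqrt t}\le2+2d\sqrt T+\frac{2KV}{d}\sqrt T. \qquad ∎$$

**Remark 2.3** As in the original theorem (see Remark 2.2 there), the constant depends on the problem. Let $\lambda$ be the smallest eigenvalue of $C$. Then $\operatorname{tr}(C^{-1})\le d/\lambda$, and A2 gives $\theta_*^{\mathrm T}C^{-1}\theta_*\le\lambda^{-2}\theta_*^{\mathrm T}C\theta_*\le\lambda^{-2}$. Hence

$$\frac V{d^2}\le\frac{1+B^2}{d\lambda}+\frac1{2(d\lambda)^2}.$$

For fixed $c$, $c'$ and $B$, the factor multiplying $d\sqrt T$ in (2) thus stays bounded even when $\lambda$ is of order $1/d$. This is the relevant scale, since $d\lambda\le\operatorname{tr}C\le B^2$.

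### 2.2 RESULTS FOR THE UNIT BALL

This subsection illustrates the constant and is not needed for the proof. Let $\mathbb A$ be the Euclidean unit ball and let $\|\theta_*\|=1$. Then A2 holds, and A5 holds with $B=1$.

Assumption A3 holds with $c=c'=1$. Indeed, if $\theta\ne0$ makes an angle $\varphi\le\pi/2$ with $\theta_*$, then

$$\ell(\theta)=1-\cos\varphi\le\sin^2\varphi\le\|\theta-\theta_*\|^2.$$

Every other $\theta$ has $\|\theta-\theta_*\|\ge1$ and $\ell(\theta)\le2$. So we may take $K=4$.

**Corollary 2.4** *In this setting, if A1 holds and $P$ is uniform on the unit sphere, then $\mathbb E[L(T)]\le2+22\,d\sqrt T$ for all $d$ and $T$.*

**Proof.** Here $C=\mathbb I/d$, so $V=2d^2+d/2\le\frac52d^2$. Apply (2). ∎

The next result shows that Assumptions A1–A5 do not permit a constant independent of $P$. It also shows that the term $V\sqrt T/d$ in (2) can be attained up to an absolute factor.

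**Proposition 2.5** *Let $m\ge d\ge2$ be integers and let $T=m^2$. On the unit ball, with zero noise, there are a unit vector $\theta_*$ and a distribution $P$ satisfying A4 for which*

$$\mathbb E[L(T)]\ge\frac T4\ge\frac{V\sqrt T}{40\,d}.$$

**Proof.** Let $\theta_*$ be a unit vector with positive coordinates, the first being $\sqrt3/2$. Let $P$ put mass $p=1/(2dm)$ on the first standard basis vector $b_1$ and divide the rest equally among the other $d-1$.

There are at most $dm$ exploration steps up to time $T$. With probability at least $1/2$, none of them draws $b_1$. The matrix in (1) is diagonal and the exploration payoffs are positive, so on this event $\theta_1,\dots,\theta_T$ are nonzero and orthogonal to $b_1$. Since step 1 explores, all of $A_1,\dots,A_T$ are then orthogonal to $b_1$. Each has mean payoff at most $1/2$, while the optimum is $1$. This gives the first inequality.

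For the second, $\operatorname{tr}(C^{-1})=1/p+(d-1)^2/(1-p)\le4dm$. Thus $V\le\frac52\operatorname{tr}(C^{-1})\le10\,dm$. ∎

## 3 RELAXING THE ASSUMPTIONS

The proof in Section 2.1 uses less than Theorem 2.1 assumes, and it is unchanged in the following cases.

First, the bound $|Z_t|\le1$ may be replaced by $\mathbb E[Z_t^2\mid\mathcal F_{t-1},A_t]\le1$. This covers the Gaussian noise in the experiments of Abbasi-Yadkori et al. (2009), an extension that they mention without proof.

Second, the exploratory actions need not be independent or exchangeable. It suffices that $\mathbb E[A_sA_s^{\mathrm T}\mid\mathcal F_{s-1}]=C$ at each exploration step $s$.

Third, $2\mathbb I$ in (1) may be replaced by $\alpha\mathbb I$ for any $\alpha\ge0$. Since $\alpha^2(\alpha+n\mu)^{-2}\le\alpha/(4n\mu)$, the coefficient $\frac12$ in $V$ becomes $\alpha/4$. For $\alpha=0$ one may take any $\mathcal F_t$-measurable solution of (1), even when the Gram matrix is singular, because the proof never inverts that matrix.
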